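# Equivalence of Distribution Feedback and Open-Loop Control for Stabilizing State Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A dissimilarity-based Markov decision process regulates the state distribution of a stochastic system by feeding that distribution back to the policy. The distribution is infinite-dimensional and unobserved, so existing guarantees for learned policies rely on a closed parametric family, an accurate estimator, and a Lyapunov function. We show that stabilization needs none of these. For any transition kernel with densities, if distribution feedback stabilizes a target locally in total variation, then one fixed action sequence drives every initial distribution to that target. No ergodicity is assumed. Under a compactness condition, exponential stabilization by feedback yields the open-loop rate $O(1/k)$. In the worst case this rate cannot be improved, even by feedback from any fixed number of samples per step. We also obtain a sound and complete certificate for learned models. On finite state spaces, we give a necessary and sufficient test for targets of full support and show that stabilizability is undecidable for general targets.

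## 1 Introduction

When can the state distribution of a stochastic system be stabilized at a target, and what must the controller know to do so? Shen et al. (2026) pose this problem as a Dissimilarity-based Markov Decision Process (DMDP). One action is applied to all realizations, and the policy selects it from the current distribution. They give sufficient conditions for stability and certificates for learned policies. Those certificates assume a finite-dimensional family that is closed under the dynamics, which they note rarely exists. Deployment further requires a distribution estimate that is accurate at all times.

Related work gives sufficient conditions, or treats systems with special structure (Table 1 and Appendix B). For a known initial distribution, feedback can of course be replayed as an action sequence. The question here is whether a single sequence can serve all initial distributions. The analogous statement is false for the integrator $x_{k+1}=x_k+a_k$, and for switched linear systems (Sun & Ge, 2005).

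**Table 1: Related results.**

| Work | Setting | Conclusion |
|---|---|---|
| Gros & Zanon (2022); Shen et al. (2026) | General kernels | Sufficient conditions for feedback stability |
| Biswal et al. (2017; 2022); Elamvazhuthi et al. (2021) | Structured swarm models | Explicit controllers, some open loop |
| Wu et al. (2026) | Linear systems, Gaussian targets | Characterization of feedback stabilizability |
| Fornasini & Valcher (2012) | Positive switched systems, target $0$ | Feedback is equivalent to open loop |
| This paper | General kernels with densities, any target | Feedback is equivalent to open loop, with a sharp rate |

We prove that for Markov dynamics the ability to correct small errors forces the ability to forget the initial distribution. The paper makes three contributions.

- **Equivalence of feedback and open-loop stabilization.** Theorem 1 shows that local feedback stabilization, global feedback stabilization, and open-loop stabilization are equivalent. Corollary 1 starts from stability in Kullback–Leibler (KL) divergence or Wasserstein distance.
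- **The cost of not observing the distribution.** Theorem 2 converts exponential feedback stabilization into the open-loop rate $O(1/k)$. Theorem 3 gives a matching lower bound that also covers feedback from samples.
- **Complete certificates.** Theorem 4 certifies stabilization from a learned model. Theorem 5 decides stabilizability for finite systems whose target has full support.

## 2 Stabilization without Distribution Feedback

Section 2.1 fixes the setting, and Section 2.2 states the main result.

### 2.1 State-Distribution Dynamics and Schedules

Let $\mathcal S$ be a standard Borel space, $M(\mathcal S)$ its probability measures, and $\mathcal A$ a set of actions. Each action has a Markov kernel $\tau(\cdot\mid s,a)$, and
$$\rho_{k+1}=\mathcal T_{a_k}\rho_k,\qquad \mathcal T_a\rho:=\int\tau(\cdot\mid s,a)\,\rho(ds).$$
We use the total variation norm $\|\xi\|=|\xi|(\mathcal S)$, in which every $\mathcal T_a$ is nonexpansive. Throughout, the target $\rho_\star$ is a steady state: some *holding action* $a_\star$ satisfies $\mathcal T_{a_\star}\rho_\star=\rho_\star$.

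A *schedule* is an infinite action sequence. A *word* $w=a_0\cdots a_{n-1}$ is a finite one, with length $|w|=n$ and operator $\mathcal T_w=\mathcal T_{a_{n-1}}\cdots\mathcal T_{a_0}$. Its *excursion* and its Dobrushin coefficient are
$$e(w):=\max_{u\text{ prefix of }w}\|\mathcal T_u\rho_\star-\rho_\star\|,\qquad \vartheta(w):=\tfrac12\sup_{s,s'}\|\mathcal T_w(\delta_s-\delta_{s'})\|.$$
Recall that $\|\mathcal T_w(\rho-\rho')\|\le\vartheta(w)\|\rho-\rho'\|$.

**Definition 1 (Local stabilizability).** A distribution $\rho_0$ is *$\varepsilon$-steerable* if some schedule gives $\sup_k\|\rho_k-\rho_\star\|\le\varepsilon$ and $\|\rho_k-\rho_\star\|\to0$. The target is *locally stabilizable* if, for every $\varepsilon>0$, all distributions sufficiently close to it are $\varepsilon$-steerable.

This holds whenever any policy makes the target locally asymptotically stable in total variation. That policy may be discontinuous or history-dependent, and it may know $\tau$ and $\rho_k$ exactly.

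**Assumption 1.** At least one of the following holds.

- (a) All $\tau(\cdot\mid s,a)$ have densities with respect to one $\sigma$-finite measure.
- (b) $\mathcal A$ is a separable metric space, and $a\mapsto\tau(\cdot\mid s,a)$ is continuous in total variation for each $s$.

### 2.2 The Equivalence Theorem

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *The target is locally stabilizable.*
2. *Some stationary policy $\psi:M(\mathcal S)\to\mathcal A$ makes the target globally asymptotically stable in total variation.*
3. *For every $m\in M(\mathcal S)$, there is a schedule such that*
$$\lim_{k\to\infty}\|\mathcal T_{a_k}\cdots\mathcal T_{a_j}\rho-\rho_\star\|=0\qquad\text{for all }j\ge0\text{ and all }\rho\ll m.\tag{1}$$

*Under Assumption 1(a), these statements imply that a single schedule satisfies (1) for all $j\ge0$ and all $\rho\in M(\mathcal S)$.*

Appendix A.1 contains the proof. Appendix C shows that neither Assumption 1 nor the stability requirement in Definition 1 can be dropped.

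Case (a) places no condition on $\mathcal A$, so an action may be an entire decision rule. A stabilizing policy $a=\phi(\rho,o)$ that also uses the state, or a noisy observation $o$ of it, can therefore be replaced by a policy $a=\phi_k(o)$.

**Corollary 1.** *Suppose that a policy makes $\rho_\star$ locally asymptotically stable with respect to a dissimilarity $\mathbb D$.*

1. *If $\mathbb D(\rho\|\rho_\star)$ is the KL divergence and Assumption 1(a) holds, one schedule drives every $\rho_0\ll\rho_\star$ to $\rho_\star$ in total variation.*
2. *Let $\mathbb D$ be the $p$-Wasserstein distance on a Polish metric space, and let $\rho_\star$ have a finite $p$-th moment. Suppose that $\mathcal A$ is compact metric and $\tau$ is jointly continuous in total variation. Then one schedule drives every $\rho_0$ to $\rho_\star$ in total variation, and hence in $\mathbb D$ if $\mathcal S$ is bounded.*

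The proof is in Appendix A.2. The continuity condition in part 2 holds for $s_{k+1}=F(s_k,a_k)+\xi_k$ with continuous $F$ and any noise density.

**Intuition behind Theorem 1.** If the holding action attracts every distribution, the constant schedule works. In general it may preserve many regions of the state space, as with a multimodal target or an action that switches all motion off. Consider the sets whose contents cannot be mixed with their complements while the target is disturbed by at most $\varepsilon$. They are generated by a countable partition, which coarsens by jumps as $\varepsilon$ grows. However, feedback can correct an error of size $t$ in the masses of the cells with an extra disturbance of only $t$. Unless the partition is trivial, this is incompatible with changing only by jumps.

## 3 Convergence Rates

Section 3.1 gives an open-loop rate, and Section 3.2 shows that it is sharp.

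### 3.1 The Open-Loop Rate

**Assumption 2.** There are $q\ge1$ and a finite measurable partition $S_1,\dots,S_n$ of $\mathcal S$ such that $\|\mathcal T_{a_\star}^q(\delta_s-\delta_{s'})\|\le1/8$ whenever $s,s'$ lie in the same cell.

This holds if $\mathcal S$ is finite, or if $\mathcal S$ is compact and $s\mapsto\tau(\cdot\mid s,a_\star)$ is continuous in total variation. It requires no communication between cells.

Call the target *exponentially stabilizable* if there are $C_0$ and $\lambda<1$ such that each $\rho_0$ near $\rho_\star$ has its own schedule with $\|\rho_k-\rho_\star\|\le C_0\lambda^k\|\rho_0-\rho_\star\|$.

**Theorem 2.** *Under Assumption 2, if the target is locally stabilizable, then for every $\varepsilon\in(0,1]$ there is a word $w$ with*
$$e(w)\le\varepsilon,\qquad\vartheta(w)\le1/4.\tag{2}$$
*If it is exponentially stabilizable, one can take $|w|=O(1/\varepsilon)$, and one schedule satisfies*
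$$\sup_{\rho_0\in M(\mathcal S)}\|\rho_k-\rho_\star\|=O(1/k).$$

The proof is in Appendix A.3.

### 3.2 Feedback from Estimated Distributions

Let $\mathcal S=\{-1,1\}$, let $\rho_\star$ be uniform, and let $\mathcal A=[-\frac12,\frac12]$. Action $a$ resets the state to $\operatorname{sgn}a$ with probability $|a|$ and otherwise leaves it unchanged. The mean $x_k$ of $\rho_k$ satisfies
$$x_{k+1}=(1-|a_k|)x_k+a_k,\qquad\|\rho_k-\rho_\star\|=|x_k|.\tag{3}$$
The exact feedback $a=-x/(1+|x|)$ reaches the target in one step.

**Theorem 3.** *Consider any causal, possibly randomized controller for (3) that knows the model but sees only $N\ge1$ fresh independent samples of $\rho_k$ at each step. For every $H\ge N$,*
$$\sup_{\rho_0}\ \mathbb E\sum_{k=0}^H\|\rho_k-\rho_\star\|\ \ge\ \frac1{32}\log\frac HN.$$

The proof is in Appendix A.4. Thus no such controller has worst-case error $o(1/k)$, while Theorem 2 attains $O(1/k)$ without any samples.

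## 4 Stability Certification

Section 4.1 certifies schedules computed from learned models. Section 4.2 determines when a finite system can be stabilized at all.

### 4.1 Certification with a Learned Kernel

Let $\hat\tau$ be a Markov kernel with $\sup_{s,a}\|\hat\tau(\cdot\mid s,a)-\tau(\cdot\mid s,a)\|\le\Delta$. Hats denote quantities computed from $\hat\tau$. A nonempty word is *certified* if $\hat\vartheta(w)\le1/2$. Its *residual* is $R=\hat e(w)+|w|\Delta$.

**Theorem 4.** *Let $w_j$ be certified with residual $R_j$, possibly by a different model for each $j$. On the true system, the schedule $w_0w_1\cdots$ satisfies*
$$\limsup_{k\to\infty}\ \sup_{\rho_0}\|\rho_k-\rho_\star\|\le3\limsup_{j\to\infty}R_j.$$
*Conversely, suppose that Assumption 2 holds and the target is locally stabilizable. Then every model with sufficiently small $\Delta$ certifies a word, and the residual can be made to tend to zero with $\Delta$. It is $O(\sqrt\Delta)$ if the target is exponentially stabilizable.*

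The proof is in Appendix A.5. Under these hypotheses, models of increasing accuracy give exact convergence to the target.

### 4.2 A Test for Finite State Spaces

Call $(\rho,a)$ an *$\varepsilon$-transition* if both $\rho$ and $\mathcal T_a\rho$ are within $\varepsilon$ of $\rho_\star$.

**Theorem 5.** *Let $|\mathcal S|=n$, let $\mathcal A$ be compact metric, let $\tau$ be continuous, and let $\rho_\star$ have full support. Exactly one of the following holds.*

1. *The equivalent statements of Theorem 1 hold.*
2. *There are $\varepsilon>0$ and nonconstant functions $h_1,\dots,h_L$, with $1\le L\le n!$, such that $V(\rho):=\max_l\int h_l\,d(\rho-\rho_\star)$ satisfies $V(\mathcal T_a\rho)\ge V(\rho)$ for every $\varepsilon$-transition.*

*If $\tau(s\mid s,a)>0$ for all $s$ and $a$, one can take $L=1$.*

*For compact semialgebraic sets of transition matrices with rational data, local stabilizability of a rational target is decidable when the target has full support. It is undecidable without that restriction.*

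The proof is in Appendix A.6. For $L=1$, the test asks that, for every $\varepsilon$, the increments $\mathcal T_a\rho-\rho$ of the $\varepsilon$-transitions positively span the zero-mass measures. This is a convexified form of the necessary condition of Brockett (1983), and here it is also sufficient.

## 5 Conclusion

For Markov dynamics with densities, distribution feedback does not enlarge the set of targets that can be stabilized in total variation. It can improve the speed, but in the worst case a fixed sample budget per step loses that improvement.

The results use linearity in $\rho$, so they do not cover interacting agents, for which open-loop control can fail (see the experiments of Kalise et al., 2026). Theorem 1 is an existence result, whereas the proof of Theorem 2 builds the schedule from a given feedback policy. Convergence in the KL divergence itself is not established.

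## Appendix A: Proofs of the Main Results

Write $\pi=\rho_\star$ and $d(w)=\|\mathcal T_w\pi-\pi\|$. Norms of functions are taken in $L^p(\pi)$. The word $uv$ applies $u$ first. Nonexpansiveness gives
$$d(uv)\le d(u)+d(v),\qquad e(uv)\le\max\{e(u),\,d(u)+e(v)\}.$$

### A.1 Proof of Theorem 1

Steps 1–6 prove that statement 1 implies statement 3. We will use the following consequence of statement 1.

**(B)** For every $\varepsilon>0$, each probability measure $g\pi$ with $\|g-1\|_\infty$ sufficiently small is $\varepsilon$-steerable.

**Step 1: A compact semigroup.** An *$\varepsilon$-loop* is a sequence of words $(w_n)$ with $\limsup e(w_n)\le\varepsilon$ and $d(w_n)\to0$. Subsequences and termwise concatenations of $\varepsilon$-loops are $\varepsilon$-loops.

Let $K_wf$ be the density of $\mathcal T_w(f\pi)$ with respect to the lattice maximum $\pi\vee\mathcal T_w\pi$. The operator $K_w$ is a positive contraction on $L^1$ and $L^\infty$, and hence on $L^2$. For bounded $f$,
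$$\|\mathcal T_w(f\pi)-(K_wf)\pi\|\le d(w)\|f\|_\infty.\tag{4}$$
It follows that $\|K_{uv}f-K_vK_uf\|_1\le2(d(u)+d(v))\|f\|_\infty$.

The contractions of $L^2$ form a compact metrizable space in the weak operator topology, and multiplication is separately continuous. Let $G_\varepsilon$ be the set of limits of $K_{w_n}$ along $\varepsilon$-loops. It contains the identity and is closed by a diagonal argument. Its elements are positive and fix the constant $1$.

It is also a semigroup. If $K_{u_n}\to K$ and $K_{v_j}\to L$ along $\varepsilon$-loops, then $K_{v_j}K_{u_{n(j)}}\to LK$ for sufficiently fast $n(j)\to\infty$. The loop $(u_{n(j)}v_j)$ has the same limit.

The next lemma is a form of the Jacobs–de Leeuw–Glicksberg decomposition. The standard facts in its proof can be found in Eisner et al. (2015).

**Lemma 1.** *Let $G$ be a weakly compact semigroup of positive contractions of $L^2$ that fix $1$, with $I\in G$. Then $G$ contains a conditional expectation $Q$ that commutes with $G$ and has range $\{f:\|Kf\|_2=\|f\|_2\text{ for all }K\in G\}$.*

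*Proof.* Contractive idempotents are orthogonal projections. For two of them, $(Q_1Q_2)^j$ converges to the projection onto the intersection of their ranges. The idempotents of $G$ thus form a decreasing net, whose limit $Q\in G$ is the smallest idempotent. It is a positive orthogonal projection fixing $1$, and hence a conditional expectation.

For $K\in G$, the compact semigroup $GKQ$ contains an idempotent $E=LKQ$ by Ellis's lemma. Then $E=EQ=Q$, so $K$ is isometric on the range of $Q$. Conversely, $\|Qf\|_2=\|f\|_2$ implies $Qf=f$. This identifies the range and shows that it is $G$-invariant. The adjoint semigroup has the same idempotents, so the same argument makes the range invariant under adjoints. Hence $Q$ commutes with $G$. ∎

Write $Q_\varepsilon=\mathbb E_\pi[\,\cdot\mid\mathcal F_\varepsilon]$ for the projection of $G_\varepsilon$. Modulo null sets, $\mathcal F_\varepsilon$ becomes coarser as $\varepsilon$ grows. If $f$ is $\mathcal F_\varepsilon$-measurable with values in $\{0,\pm1\}$, then
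$$\|\mathcal T_{w_n}(f\pi)\|\to\|f\|_1\quad\text{along every }\varepsilon\text{-loop}.\tag{5}$$
Indeed, each limit point $K$ of $K_{w_n}$ satisfies $\|Kf\|_1\ge\|Kf\|_2^2=\|f\|_1$, and the $L^1$ norm is weakly lower semicontinuous.

**Step 2: Smoothing.**

**Lemma 2.** *Let $\varepsilon>0$ and $\pi(B)>0$. There are a word $u$, an $\varepsilon$-loop of the form $(uv_n)$, and a measurable $\beta:\mathcal S\to[0,1]$ with $\int_B\beta\,d\pi>0$ such that*
$$\|\mathcal T_u(f_j\pi)\|\le\int(1-\beta)|f_j|\,d\pi+o(1)\tag{6}$$
*for every uniformly bounded sequence $f_j$ that tends weakly to $0$. Consequently, $\mathcal F_\varepsilon$ is purely atomic.*

*Proof.* Suppose that $\mathcal T_u\delta_s\ge p(s,\cdot)\nu$ for a $\sigma$-finite $\nu$ and a jointly measurable $p\ge0$. Put $\beta(s)=\int p(s,\cdot)\,d\nu$. The functions $\int p(s,\cdot)f_j(s)\,\pi(ds)$ tend to zero $\nu$-almost everywhere, and hence in $L^1(\nu)$ by dominated convergence. The rest of the kernel has mass $1-\beta(s)$, which gives (6).

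Under Assumption 1(a), take $u=a_\star$, $\beta=1$, and $v_n$ empty.

Under Assumption 1(b), choose $\delta\le\varepsilon$ such that all distributions within $\delta$ of $\pi$ are $\varepsilon$-steerable. Choose $t\in(0,\delta/4)$ so small that every $\rho^s=(1-t)\pi+t\delta_s$ is $\delta/2$-steerable. For each $s$, this gives a word $u$ with $e(u)<\delta$ and $\|\mathcal T_u\rho^s-\pi\|<t$.

By dominated convergence, both quantities are continuous in the letters of $u$. We may therefore take the letters from a fixed countable dense set. The second inequality shows that $\mathcal T_u\delta_s$ is not singular to $\pi$.

Let $p_u(s,\cdot)$ be a jointly measurable density of its absolutely continuous part, with mass $\beta_u(s)$. Countably many sets $\{\beta_u>0\}$, each with $e(u)<\delta$, cover $\mathcal S$. For one of them, $\int_B\beta_u\,d\pi>0$. Steering $\mathcal T_u\pi$ back to $\pi$ supplies the words $v_n$.

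Finally, suppose that $\mathcal F_\varepsilon$ has an atomless part $B$ of positive measure. Successive halving gives orthogonal $\mathcal F_\varepsilon$-measurable functions with $|f_j|=1_B$. Applying (5) to $(uv_n)$ gives $\|\mathcal T_u(f_j\pi)\|\ge\pi(B)$ for every $j$. This contradicts (6). ∎

**Step 3: From weak to norm convergence.**

**Lemma 3.** *For every bounded $f$, some $\varepsilon$-loop satisfies $\limsup\|\mathcal T_{w_n}(f\pi)\|\le\|Q_\varepsilon f\|_1$.*

*Proof.* Write $Q=Q_\varepsilon$. After subtracting $Qf$, we may assume that $Qf=0$. Let $\alpha$ be the infimum of $\limsup\|\mathcal T_{w_n}(f\pi)\|$ over $\varepsilon$-loops. A diagonal argument gives a loop along which the norm tends to $\alpha$.

Put $f_n=K_{w_n}f$. Along a subsequence, $K_{w_n}\to K$ and $|f_n|\rightharpoonup h$, with $\int h\,d\pi=\alpha$. Thus $Qf_n\rightharpoonup QKf=KQf=0$ and $Q|f_n|\rightharpoonup Qh$. Since $Q\in G_\varepsilon$, there is an $\varepsilon$-loop $(z_n)$ approximating $Q$ fast enough that
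$$K_{z_n}f_n\rightharpoonup0,\qquad K_{z_n}|f_n|\rightharpoonup Qh.$$
If $\alpha>0$, apply Lemma 2 to $B=\{Qh>0\}$. By (4), (6), and positivity,
$$\limsup\|\mathcal T_{w_nz_nuv_n}(f\pi)\|\le\lim\int(1-\beta)K_{z_n}|f_n|\,d\pi=\alpha-\int\beta\,Qh\,d\pi<\alpha.$$
This contradicts the definition of $\alpha$. ∎

**Step 4: Comparing nearby excursion levels.**

**Lemma 4.** *Fix $\varepsilon>0$, and let $A_i$ be the atoms of $\mathcal F_\varepsilon$. For all sufficiently small $t>0$ and every probability measure $\rho=g\pi$ with $\|g-1\|_\infty\le t$, the atoms of $\mathcal F_{\varepsilon-t}$ can be divided into groups such that group $i$ has $\pi$-mass $\rho(A_i)$.*

*Proof.* By (B), take $t\le\min\{1/4,\varepsilon/2\}$ so small that every probability density uniformly within $2t$ of $1$ is $\varepsilon/2$-steerable. Choose words $u_n$ that keep the trajectory of $\rho$ within $\varepsilon/2$ of $\pi$ and satisfy $\mathcal T_{u_n}\rho\to\pi$.

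Let $B_j$ be the atoms of $\mathcal F_{\varepsilon-t}$. The array $\mathcal T_{u_n}(1_{A_i}\rho)(B_j)$ has row sums $\rho(A_i)$, and its column sums converge in $\ell^1$ to $\pi(B_j)$. By tightness, a subsequence converges to an array $c_{ij}$ with these marginals. It suffices to show that each column has only one positive entry.

Suppose that $c_{ij},c_{i'j}>0$ with $i\ne i'$, and put $f=2\cdot1_{A_i}-1$. Since $\pi\ge\rho/2$, the images of both $1_{A_i}\pi$ and $1_{A_i^c}\pi$ give $B_j$ a mass bounded away from zero. Hence, for some $c>0$ and all large $n$,
$$\sum_l|\mathcal T_{u_n}(f\pi)(B_l)|\le1-c.$$
Let $f_n$ be a version of $d\mathcal T_{u_n}(f\pi)/d\mathcal T_{u_n}\rho$ that is bounded by $2$ everywhere. Then $\|\mathcal T_{u_n}(f\pi)-f_n\pi\|\to0$, so $\|Q_{\varepsilon-t}f_n\|_1\le1-c+o(1)$. Applying Lemma 3 to each $f_n$ gives an $(\varepsilon-t)$-loop $(z_n)$ such that $y_n=u_nz_n$ satisfies
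$$\limsup\|\mathcal T_{y_n}(f\pi)\|\le1-c.\tag{7}$$
Along $y_n$, the trajectory of $\rho$ stays within $\varepsilon-t+o(1)$ of $\pi$, and $\mathcal T_{y_n}\rho\to\pi$. Since $\|\rho-\pi\|\le t$, we have $\limsup e(y_n)\le\varepsilon$.

It remains to close the loop. Take a version $h_n$ of $d\mathcal T_{y_n}\pi/d\mathcal T_{y_n}\rho$ with all values in $[(1+t)^{-1},(1-t)^{-1}]$. Then $\|\mathcal T_{y_n}\pi-h_n\pi\|\to0$ and $|h_n-1|\le4t/3$. For large $n$, the normalization of $h_n\pi$ is therefore $\varepsilon/2$-steerable. Let $v_n$ steer it to within $1/n$ of $\pi$. Now $(y_nv_n)$ is an $\varepsilon$-loop, and (7) contradicts (5). ∎

**Step 5: The partition is trivial.**

**Lemma 5.** *$\mathcal F_\varepsilon$ is trivial for every $\varepsilon>0$.*

*Proof.* Let $\Phi(\varepsilon)=\sum_i\pi(A_i)^2$, summed over the atoms of $\mathcal F_\varepsilon$. Fix $\varepsilon_0>0$, and let $C_k$ be the atoms of $\mathcal F_{\varepsilon_0}$. For $\varepsilon\ge\varepsilon_0$,
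$$\Phi(\varepsilon)=\sum_{k,l}\pi(C_k)\pi(C_l)\,\mathbf 1\{C_k\text{ and }C_l\text{ lie in one atom of }\mathcal F_\varepsilon\}.$$
This is a convergent sum of nondecreasing step functions. By Fubini's theorem on differentiating monotone series, $\Phi'=0$ almost everywhere.

Take $\varepsilon$ with $\Phi'(\varepsilon)=0$, and write $p_i=\pi(A_i)$ and $\Phi=\Phi(\varepsilon)$. Apply Lemma 4 to the probability density equal to $1-t(p_i-\Phi)$ on $A_i$. Grouping increases a sum of squares, so
$$\Phi(\varepsilon-t)\le\sum_ip_i^2\bigl(1-t(p_i-\Phi)\bigr)^2=\Phi-2t\sum_ip_i(p_i-\Phi)^2+O(t^2).$$
The vanishing derivative forces $p_i=\Phi$ for all $i$. Thus, for almost every $\varepsilon$, the atoms have equal mass and their number $n(\varepsilon)$ is finite.

The function $n(\varepsilon)$ is monotone, so it is finite everywhere and locally constant almost everywhere. Take a point where it is locally constant and the masses are equal. For small $t$, each group in Lemma 4 then consists of exactly one atom. Hence $\rho(A_i)=1/n(\varepsilon)$ for every perturbation $\rho$ allowed in that lemma. This is possible only if $n(\varepsilon)=1$. Monotonicity extends the conclusion to every $\varepsilon$. ∎

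**Step 6: The schedule.** We claim that for every $\mu\in M(\mathcal S)$ and $\varepsilon>0$, some word satisfies
$$e(w)\le\varepsilon,\qquad\|\mathcal T_w\mu-\pi\|\le\varepsilon.\tag{8}$$
Let $\eta=\varepsilon/7$. Choose $0<t\le\min\{\eta,1/2\}$ such that $\rho=(1-t)\pi+t\mu$ is $\eta$-steerable. A prefix $u$ of its steering schedule has $e(u)\le3\eta$ and $\|\mathcal T_u\rho-\pi\|\le t\eta$.

Since $|\mu-\pi|\le\rho/t$, we can write $\mathcal T_u(\mu-\pi)=f\,\mathcal T_u\rho$ with $|f|\le1/t$ everywhere. Thus $\|\mathcal T_u(\mu-\pi)-f\pi\|\le\eta$ and $|\int f\,d\pi|\le\eta$. Lemmas 3 and 5, at level $\eta/2$, give a word $z$ with $e(z)\le\eta$ and $\|\mathcal T_z(f\pi)\|\le2\eta$. Then $w=uz$ has $e(w)\le4\eta$ and $\|\mathcal T_w(\mu-\pi)\|\le3\eta$, which proves (8). By appending $a_\star$, we may assume that $w$ is nonempty.

Choose a countable dense subset of $\{\mu\in M(\mathcal S):\mu\ll m\}$. List the pairs of a starting time and a member of this subset as $(k_j,\mu_j)_{j\ge1}$, with $k_j<j$ and each pair occurring infinitely often.

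Given $w_1,\dots,w_{j-1}$, start $\mu_j$ at time $k_j$ and run it to the end of these words. Apply (8) to the result with $\varepsilon=2^{-j}$ to obtain $w_j$. After $w_j$, this trajectory stays forever within $2^{-j}+\sum_{i>j}e(w_i)\le2^{1-j}$ of $\pi$. Every listed trajectory therefore converges, and density and nonexpansiveness give (1).

Under Assumption 1(a), let $m$ dominate the kernel. Every distribution is absolutely continuous with respect to $m$ after one step, so the schedule serves all of $M(\mathcal S)$.

**Step 7: The other implications.** Assume statement 3, and let $\|\rho-\pi\|\le\varepsilon/2$. Take the schedule for $m=(\rho+\pi)/2$, and let $r_k$ be the trajectory from $r_0=\pi$. Choose $j$ with $\|r_k-\pi\|\le\varepsilon/4$ for all $k\ge j$. The trajectory started from $\rho$ at time $j$ stays within $3\varepsilon/4$ of $r_k$ and converges to $\pi$. This proves statement 1.

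To obtain statement 2 as well, let $X_j$ be the set of $2^{1-j}$-steerable distributions. These sets are nested neighborhoods of $\pi$ with intersection $\{\pi\}$, and $X_0=M(\mathcal S)$ by statement 3. From $\rho\in X_j\setminus X_{j+1}$, some word reaches $X_{j+1}$ without leaving $X_j$. Let $\psi(\rho)$ be the first letter of a shortest such word, and put $\psi(\pi)=a_\star$. Under $\psi$, every $X_j$ is invariant and is reached in finite time. This proves statement 2, which in turn implies statement 1. ∎

### A.2 Proof of Corollary 1

Under Assumption 1(a), Steps 1–5 use only (B). The proof of (8) also uses the steerability of $(1-t)\pi+t\mu$ for small $t$. The set of $\mu$ that satisfy (8) for all $\varepsilon$ is closed in total variation.

*Part 1.* The bound $\mathrm{KL}(g\pi\|\pi)\le\|g-1\|_\infty^2$ and Pinsker's inequality give (B), with steering trajectories that remain absolutely continuous with respect to $\pi$. Every measure steered in the proof dominates $\pi/2$. All steering words, as well as $a_\star$, therefore lie in $\{w:\mathcal T_w\pi\ll\pi\}$.

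This set is closed under concatenation, so the proof can be run with its words only. It gives (8) for bounded densities, and hence for all $\mu\ll\pi$. Step 6, with starting time $0$ only, gives the schedule.

*Part 2.* The kernel has separable range in total variation, so Assumption 1(a) holds. If $\rho_n\to\pi$ weakly, Skorokhod's representation and the compactness of $\mathcal A$ give $\sup_a\|\mathcal T_a(\rho_n-\pi)\|\to0$. Moreover, weak and norm convergence agree on the norm-compact set $\{\mathcal T_a\pi:a\in\mathcal A\}$. So if two consecutive distributions are sufficiently close to $\pi$ in $\mathbb D$, the second is close to $\pi$ in total variation.

The measures $g\pi$ tend to $\pi$ in both distances as $\|g-1\|_\infty\to0$. The same holds for $(1-t)\pi+t\mu$ as $t\to0$, provided $\mu$ has a finite $p$-th moment. We obtain (B), and (8) for these $\mu$. They are dense in $M(\mathcal S)$, so Step 6 applies. ∎

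### A.3 Proof of Theorem 2

**A decreasing quantity.** For $\mu,r\in M(\mathcal S)$, put
$$m=\frac{\mu+r}2,\qquad f=\frac{d(\mu-r)}{d(\mu+r)},\qquad\Lambda=\int f^2\,dm\in[0,1].$$
Primes denote the same objects after a word $w$. If $X\sim m$ and $Y\sim\mathcal T_w\delta_X$, then $f'(Y)=\mathbb E[f(X)\mid Y]$. The *loss* of $w$ is therefore
$$\Lambda-\Lambda'=\mathbb E\,(f(X)-f'(Y))^2\ge0.\tag{9}$$
Let $\mathsf h=a_\star^q$. If $\mathsf h$ has loss $\ell$, the cellwise $m$-average $g$ of $f$ satisfies
$$\int(f-g)^2\,dm\le4\ell.\tag{10}$$
To see this, put $D(s)=\int(f(s)-f')^2\,d\mathcal T_{\mathsf h}\delta_s$. For $s,s'$ in one cell, $\mathcal T_{\mathsf h}\delta_s$ and $\mathcal T_{\mathsf h}\delta_{s'}$ have a common part of mass at least $1/2$. Hence $\frac12(f(s)-f(s'))^2\le2D(s)+2D(s')$. Integrating over each $S_i\times S_i$ gives (10).

**One round.** Let $b$ be the least positive difference between the $\pi$-masses of two unions of cells. Put $\sigma=1/(256n)$ and $\kappa=\sigma^2/1000$. Given $\omega>0$, take $t\le\min\{1/128,b/2\}$ such that all distributions within $3t$ of $\pi$ are $\omega$-steerable.

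*Claim.* If $\|r-\pi\|\le t/8$ and $\|\mu-r\|>1/8$, some word has loss at least $\kappa t$, keeps $r$ within $\omega+3t$ of $\pi$, and returns it to within $t/8$.

If $\mathsf h$ has loss at least $\kappa t$, use $\mathsf h$. Otherwise, $\int(f-g)^2dm\le4\kappa t$. Since $\int f\,dm=0$ and $\int|f|\,dm>1/16$, each of the sets $\{f\ge1/64\}$ and $\{f\le-1/64\}$ has $m$-mass at least $1/64$.

Choose $c\in[-1/128,1/128]$ at distance at least $\sigma$ from all values of $g$. By Chebyshev's inequality, $A=\{g>c\}$ and its complement both have $m$-mass at least $1/128$. Reversing the signs of $f$, $g$, and $c$ if necessary, assume that $r(A)\le1/2$. Define
$$\rho=(1-t)r+t\,m(\cdot\mid A).$$
Then $\rho\le3m$, $\|\rho-\pi\|\le3t$, and $\rho(A)-r(A)\in[t/2,t]$. Let $u$ steer $\rho$ to within $t/8$ of $\pi$ while staying within $\omega$.

Suppose that $u\mathsf h$ has loss less than $\kappa t$. Let $g'$ be the cellwise average in (10) after $u$, and let $(X,Y)$ be the transition under $u$. By (9) and (10),
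$$\mathbb E\,(g(X)-g'(Y))^2\le(2+1+2)^2\kappa t.$$
Put $A'=\{g'>c\}$. If $1_A(X)\ne1_{A'}(Y)$, then $|g(X)-g'(Y)|\ge\sigma$. Since $\rho\le3m$,
$$|\rho(A)-\mathcal T_u\rho(A')|\le75\kappa t/\sigma^2\le t/8.$$
Also, $|r(A)-\pi(A)|$ and $|\mathcal T_u\rho(A')-\pi(A')|$ are at most $t/16$. Thus $\pi(A')-\pi(A)\in[t/4,5t/4]\subset(0,b)$, which is impossible for unions of cells.

So $u\mathsf h$ has loss at least $\kappa t$. Since $\|r-\rho\|\le2t$, it leaves $r$ within $3t$ of $\pi$. Appending a word $v$ that steers the result to within $t/8$ proves the claim.

**The word.** Pick $s_i\in S_i$. For $i=1,\dots,n$ in turn, apply the claim to the current images of $\mathcal T_{\mathsf h}\delta_{s_i}$ and $\pi$ until they are within $1/8$ of each other. This takes at most $n/(\kappa t)$ rounds in total. Let $z$ be the resulting word.

Assumption 2 gives $\|\mathcal T_{\mathsf hz}\delta_s-\mathcal T_z\pi\|\le1/4$ for every $s$. Hence $\vartheta(\mathsf hz)\le1/4$ and $e(\mathsf hz)\le\omega+3t$, which proves (2).

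In the exponential case, take $\omega=3C_0t$. Then $u$ and $v$ can have a fixed length $L$ with $C_0\lambda^L\le1/24$, so $|\mathsf hz|=O(1/t)$.

**The schedule.** Concatenate nonempty words $w_j$, $j\ge0$, that satisfy (2) with $\varepsilon=2^{-j}$. The worst-case error $E_j$ at the start of $w_j$ obeys
$$E_{j+1}\le E_j/4+2^{-j}.\tag{11}$$
Thus $E_j\le4\cdot2^{-j}$, and the error during $w_j$ is at most $5\cdot2^{-j}$. In the exponential case, $w_j$ ends by time $O(2^j)$, which gives the rate. ∎

Recursion (11) also applies after any starting time. Together with Step 7, it shows that (2) for all $\varepsilon$ implies all three statements of Theorem 1.

### A.4 Proof of Theorem 3

We use Le Cam's two-point method with $x_0^\pm=\pm\theta$, where $\theta=1/(4\sqrt{NH})$. The KL divergence between the initial distributions is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$, and common actions cannot increase it.

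By the chain rule, the divergence between the two histories of $H$ steps is at most $3NH\theta^2=3/16$. By Pinsker's inequality, the runs can be coupled so that their first $H$ actions agree with probability at least $1/2$.

On that event, put $J=\sum_{k=0}^H(|x_k^+|+|x_k^-|)$. Equation (3) gives $|a_k|\le|x_k^\pm|+|x_{k+1}^\pm|$, so $\sum_{k<H}|a_k|\le J$. Hence, for $k\le H$,
$$x_k^+-x_k^-=2\theta\prod_{j<k}(1-|a_j|)\ge2\theta e^{-2J}.$$
Summing gives $J\ge2\theta He^{-2J}$, so $e^{4J}\ge2Je^{2J}\ge\sqrt{H/N}$. Thus $J\ge\frac18\log(H/N)$ with probability at least $1/2$. Taking expectations and choosing the worse initial condition proves the bound. ∎

### A.5 Proof of Theorem 4

For any prefix $u$ of $w$, telescoping gives $\|\mathcal T_u\rho-\hat{\mathcal T}_u\rho\|\le|w|\Delta$. The worst-case errors at the starts of the words therefore satisfy $E_{j+1}\le E_j/2+R_j$. The error during $w_j$ is at most $E_j+R_j$. This proves the first claim.

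A word satisfying (2) has $\hat\vartheta(w)\le1/4+|w|\Delta$ and $R\le\varepsilon+2|w|\Delta$. This proves the converse. In the exponential case, take $\varepsilon=\sqrt\Delta$. ∎

### A.6 Proof of Theorem 5

We first prove a perturbation bound that does not depend on a mixing time.

**Lemma 6.** *Let $P_k,\tilde P_k$ be $n\times n$ stochastic matrices with $|P_k-\tilde P_k|\le\eta\tilde P_k$ entrywise. Let $r_{k+1}=r_kP_k$ and $y_{k+1}=y_k\tilde P_k$ start from the same probability vector. If all entries of all $y_k$ are at least $c>0$, then $\|r_k-y_k\|\le4n^3\eta/c^2$ for every $k$.*

*Proof.* Fix $H$ and a vector $\varphi_H$ with entries in $[-1,1]$, and put $\varphi_k=\tilde P_k\varphi_{k+1}$. Let $X_k$ be the chain with matrices $\tilde P_k$ and laws $y_k$. Then $Y_k=\varphi_k(X_k)$ is a martingale, and
$$(r_H-y_H)\varphi_H=\sum_{k<H}\sum_{i,j}r_k(i)(P_k-\tilde P_k)(i,j)\bigl(\varphi_{k+1}(j)-\varphi_k(i)\bigr)\le\frac\eta c\sum_{k<H}\mathbb E|Y_{k+1}-Y_k|.$$

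Let $\Psi_k(p)$ be the integral over $[0,p]$ of the quantile function of $Y_k$. It is convex, with at most $n$ linear pieces, each of length at least $c$. Since $\Psi_k(p)=\max_b\,[pb-\mathbb E(b-Y_k)_+]$, Jensen's inequality gives $D_k:=\Psi_k-\Psi_{k+1}\ge0$.

Take values $x\ne y$ and put $b=(x+y)/2$. The variable
$$|Y_{k+1}-b|-|Y_k-b|-\operatorname{sgn}(Y_k-b)(Y_{k+1}-Y_k)$$
is nonnegative and equals $|y-x|$ on $\{Y_k=x,Y_{k+1}=y\}$. Its expectation is $\mathbb E|Y_{k+1}-b|-\mathbb E|Y_k-b|\le\int_0^1|D_k'|$. Summing over the pairs of values gives
$$\mathbb E|Y_{k+1}-Y_k|\le n^2\int_0^1|D_k'|\le2n^3\max D_k.$$

On each linear piece of $\Psi_k$, the function $D_k$ is concave and nonnegative. Hence $\max D_k\le(2/c)\int_0^1D_k$. Finally, $\sum_{k<H}\int_0^1D_k=\int_0^1(\Psi_0-\Psi_H)\le1$. ∎

**The alternatives are exclusive.** In alternative 2, $V(\pi)=0$ and $V$ is positive at points arbitrarily close to $\pi$. Those points are not $\varepsilon$-steerable.

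**Reduction to cells.** Identify measures with their densities with respect to $\pi$. Let $G$ be the closed semigroup generated by the identity and all holding actions. Lemma 1 gives a conditional expectation $Q\in G$ onto a partition $\mathcal C$.

Each $K\in G$ maps the indicator of a cell to a cellwise constant function with values in $[0,1]$ and the same $L^1$ and $L^2$ norms. That function is an indicator. These images sum to $1$, so $K$ permutes the cells and preserves their masses. The permutations form a group $\Gamma$, which is trivial if all $\tau(s\mid s,a)>0$. If there is only one cell, holding words approximating $Q$ satisfy (2), so assume that there are at least two.

Every $\varepsilon$-transition has $\|\mathcal T_a\pi-\pi\|\le2\varepsilon$. For small $\varepsilon$, compactness places $a$ near a holding action. There is then $\gamma_a\in\Gamma$ with $\tau(\gamma_aC\mid s,a)\ge2/3$ for all $s\in C\in\mathcal C$. For an $\varepsilon$-transition and $\gamma\in\Gamma$, define
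$$F_\rho(C,D)=\sum_{s\in\gamma C}\rho(s)\,\tau(\gamma_a\gamma D\mid s,a),\qquad z(D)=\mathcal T_a\rho(\gamma_a\gamma D)-\rho(\gamma D).$$
Then $\|z\|\le2\varepsilon$, and $z(D)$ is the net inflow of $F_\rho$ into $D$.

Suppose that a nonconstant $h:\mathcal C\to\mathbb R$ has $\sum_Dh(D)z(D)\ge0$ for all such $z$. Then alternative 2 holds with
$$V(\rho)=\max_{\gamma\in\Gamma}\sum_Dh(D)\,(\rho-\pi)(\gamma D).$$
It remains to prove (2) when no such $h$ exists for any small $\varepsilon$. The constants in $O(\cdot)$ below depend only on $n$ and $\pi$.

**A balanced sequence.** By separation, $0$ is interior to the convex hull of the vectors $z$ in the zero-mass space. By Steinitz's theorem, it is interior to the convex hull of at most $2n$ of them. Call these $z^l$, with data $(\rho^l,a^l,\gamma^l)$ and flows $F^l$. Choose weights $\lambda_l>0$ with $\sum\lambda_l=1$ and $\sum\lambda_lz^l=0$.

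At step $k$, select an index $l(k)$ with the largest deficit $\lambda_lk-\#\{j<k:l(j)=l\}$. The deficits sum to zero and stay at least $-1$, so they stay in $[-1,2n]$. Every index therefore recurs with bounded gaps, and
$$y_k:=(\pi(C))_{C\in\mathcal C}+\sum_{j<k}z^{l(j)}$$
stays within $O(\varepsilon)$ of $y_0$.

Put $P^l(C,D)=F^l_\pi(C,D)/\pi(C)$, where $F^l_\pi$ is the flow with $\pi$ in place of $\rho^l$. This matrix is stochastic, with diagonal entries at least $2/3$. Define $\tilde P_k(C,D)=F^{l(k)}(C,D)/y_k(C)$ for $C\ne D$, and choose its diagonal so that the rows sum to $1$.

Since $\pi$ has full support, $\tilde P_k=(1+O(\varepsilon))P^{l(k)}$ entrywise. Moreover, $y_k\tilde P_k=y_{k+1}$. By Lemma 6, the trajectory of $y_0$ under the matrices $P^{l(k)}$ stays within $O(\varepsilon)$ of $y_0$ forever.

The union of the graphs of the $P^l$ is strongly connected. Otherwise, a nonempty proper set of cells would have no outflow, and every $z^l$ would give it nonnegative mass. This contradicts the choice of the $z^l$. Positive diagonals and bounded gaps now make all products over windows of some fixed length uniformly positive. Hence a finite product $P^{l(0)}\cdots P^{l(H-1)}$ has Dobrushin coefficient at most $1/8$.

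**Realization.** On measures $\sum_Cy(C)\pi(\cdot\mid C)$, the matrix $P^l$ is realized by four operations in order: an element of $G$ inducing $\gamma^l$, the action $a^l$, the projection $Q$, and an element of $G$ inducing $(\gamma_{a^l}\gamma^l)^{-1}$.

Precede the finite product by $Q$, and replace each element of $G$ by a sufficiently close word of holding actions. Holding actions do not increase the distance to $\pi$, and each $a^l$ increases it by at most $2\varepsilon$. The resulting word has excursion $O(\varepsilon)$ and Dobrushin coefficient at most $1/4$. This proves alternative 1.

**Decidability.** Alternative 2 is a first-order sentence over the reals, so Tarski's theorem decides it.

For general targets, we use the following result of Madani et al. (2003), which builds on work of Condon and Lipton. Given a rational probabilistic automaton, it is undecidable to distinguish the case that some word is accepted with probability above $2/3$ from the case that none is accepted with probability above $1/3$.

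Add two states $\mathsf y,\mathsf n$, and let $\pi$ be uniform on them. There are three kinds of action.

- Letters act on the automaton and fix $\mathsf y,\mathsf n$.
- The action $\mathsf{stop}$ fixes $\mathsf y,\mathsf n$, sends accepting states to $\mathsf y$, and sends the other automaton states to $\mathsf n$.
- The action $\mathsf{leak}(a)$, $a\in[0,1]$, sends automaton states to $\mathsf n$. It sends each of $\mathsf y,\mathsf n$ to the initial state with probability $a$ and otherwise fixes it.

Write $x=\rho(\mathsf y)$. Suppose that $w$ is accepted with probability $p>2/3$. After an initial $\mathsf{leak}(0)$, the word $\mathsf{leak}(a)\,w\,\mathsf{stop}$ maps $x$ to $(1-a)x+ap$, and $\mathsf{leak}(a)\,\mathsf{leak}(0)$ maps it to $(1-a)x$. One of these reaches $\pi$ with $a=O(|x-1/2|)$, so $\pi$ is locally stabilizable.

In the other case, start on $\{\mathsf y,\mathsf n\}$ with $x_0\in(1/3,1/2)$. By induction over successive leaks, $x$ is at most $(1-a)x_0+a/3\le x_0$ from each $\mathsf{leak}(a)$ until the next leak. So $\pi$ is not locally stabilizable. ∎

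## Appendix B: Technical Comparison with Earlier Work

**Positive switched systems.** The closest equivalence is that of Fornasini & Valcher (2012): a stabilizable positive switched system can be stabilized by one periodic sequence. Their target is the origin, so a sequence that works for one strictly positive vector works for all vectors by domination. For probability measures, domination gives only a bound by a multiple of $\rho_\star$.

Periodic schedules are also insufficient here. In (3), a recurring nonzero action prevents convergence, and an eventually zero schedule keeps different initial means apart.

**Swarm control.** Biswal et al. (2017; 2022) construct constant inputs and density feedback for models whose transition rates or kernels can be designed. Elamvazhuthi et al. (2021) give an open-loop stabilizing law for a particular leader–follower chain. Theorem 1 applies to a given family of kernels with no such structure.

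**Blind control.** Chatterjee et al. (2024) study unobserved MDPs in which every long action sequence forgets the initial distribution. Here forgetting, along one sequence, is a conclusion. Furstenberg's theorem that irreducible affine flows are strongly proximal (see Glasner, 1976) is a precedent for deriving forgetting from convexity. It does not control intermediate excursions, which are the main difficulty in Theorem 1.

**Perturbation bounds.** Lemma 6 is a time-varying analogue of the entrywise bound of O'Cinneide (1993). Related uses of finite-valued martingales and sorted partial sums appear in Sonin (2008) and Hendrickx & Tsitsiklis (2013).

## Appendix C: Counterexamples

**Assumption 1 cannot be dropped.** Let $\pi$ be Lebesgue measure on $[0,1]$. An action is a probability measure $\sigma\ge\pi/2$, and it sends $s$ to a uniform point between $\sigma([0,s))$ and $\sigma([0,s])$. Then $\mathcal T_\sigma\sigma=\pi$, so the feedback $\sigma=(\rho+\pi)/2$ at least halves the error at each step.

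Every action preserves strict order. The uniform distributions on $[0,1/3]$ and $[2/3,1]$ therefore remain mutually singular under every schedule.

**Attraction alone is insufficient.** Add a flag in $\{0,1\}$ to system (3), and let the target have flag $0$. The action $0$ sets the flag to $0$, and every other action sets it to $1$. Feedback reaches the target in two steps.

A convergent schedule must eventually use only the action $0$. It cannot attract two distributions with different initial means.

**The schedule may depend on $m$ under Assumption 1(b).** Let $\mathcal S=\{0,1\}^{\mathbb N}\cup\{*\}$, with $*$ absorbing and $\pi=\delta_*$. Action $a\in\{0,1\}$ sends a sequence to $*$ if its first symbol is $a$, and shifts it otherwise.

The distance to $\pi$ never increases. By Fubini's theorem, almost every fair random schedule attracts any given distribution. Yet each schedule fails to absorb its own complementary sequence.
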